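\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\vx}{\vec x}
\newcommand{\ve}{\vec e}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Eigenfunction expansions for systems with delay]{Convergence of eigenfunction expansions for linear systems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every solution of a linear autonomous retarded or neutral system of dimension $n$, with delays at most $h$, is eventually the sum of its eigenfunction series, once the eigenvalues are collected into finite groups. The measures that distribute the delay are subject only to the usual well-posedness condition. The grouped series converges unconditionally in the state space for $t>nh$, and a sequence of its partial sums converges at $t=nh$. There are systems with complete root vectors for which no grouping works at any earlier time. For a system that is null controllable in time $T_0$, we obtain a convergent series for the minimal norm null control on $(0,T)$ when $T>T_0+nh$.
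\end{abstract}
\maketitle

\section{Introduction}

We study the linear system with delay
\begin{equation}\label{eq:sys}
\frac{d}{dt}\Bigl[x(t)-\int_{[0,h]}d\mu(s)\,x(t-s)\Bigr]=\int_{[0,h]}d\eta(s)\,x(t-s)+Bu(t),\quad t>0.
\end{equation}
Here $x(t)\in\CC^n$, $B$ is a constant matrix, and $\mu,\eta$ are arbitrary $n\times n$ matrices of finite complex Borel measures on $[0,h]$ with $\mu(\{0\})=0$. The system is retarded if $\mu=0$ and neutral otherwise. Denote the expression in brackets by $w(t)$. The initial conditions are
\begin{equation}\label{eq:ini}
w(0)=\xi,\quad x=x_0\ \text{on }(-h,0),\qquad \vx=(\xi,x_0)\in\cM=\CC^n\times L^2(-h,0;\CC^n).
\end{equation}
The state at the moment $t$ is $(w(t),x(t+\cdot))\in\cM$.

For $u=0$ each solution has a formal expansion in exponential solutions, that is, in root vectors of the generator. It is a classical question whether this series represents the solution. The same question arises for the control of least $L^2(0,T)$ norm that steers $\vx$ to zero, since this control depends linearly on $\vx$.

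Convergence theorems were proved by Bellman and Cooke \cite{BC}, Banks and Manitius \cite{BM}, and Verduyn Lunel \cite{VL89,VL95}; see also \cite[Ch.~7]{HVL}. They rely on lower bounds for the characteristic determinant, which come from additional hypotheses such as finitely many point delays or a jump of the kernel. Riesz bases of root subspaces are known for neutral systems that are nondegenerate at the maximal delay \cite{VLY,RSR}. For general retarded systems there are the completeness criteria \cite{VL86} and Henry's theorem \cite{Henry}: a solution whose series is identically zero vanishes after a finite time. Barkhayev and Lyubarskii \cite{BarL} considered the scalar equation
\begin{equation}\label{eq:BL}
\dot x(t)=x(t-1)+\int_{-1}^0x(t+s)\phi(s)\,ds+u(t),\qquad \phi\in L^2(-1,0).
\end{equation}
Adapting the method of \cite{BL}, they recovered the initial state, and the optimal control for $T>1$, by inserting summation weights into the series.

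In this article we show that after the time $nh$ no additional hypotheses and no weights are needed. We split the spectrum into finite clusters, determined by a sublevel set of the characteristic determinant. For every system \eqref{eq:sys} and all initial data, the series over the clusters converges unconditionally to the state for $t>nh$, and a fixed sequence of its partial sums converges also at $t=nh$ (Theorem~\ref{th:main}). In particular, for a scalar equation these partial sums converge to the solution in $L^2(0,T)$ for every $T$. Completeness of the root vectors is not assumed. To our knowledge, convergence in this generality had not been established for any value of $t$.

The result is sharp in the class of all systems. The time $nh$ cannot be decreased by another grouping, even if the root vectors are complete, and without grouping the series may diverge for all $t$ (Section~\ref{s:model}). The result also gives a convergent series for the optimal control (Section~\ref{s:control}). For \eqref{eq:BL} this series converges with neither weights nor brackets when $T>2$. For $\phi=0$ and $1<T<2$ no grouping makes it converge for all data, so some summation method, such as that of \cite{BarL}, is needed there.

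Grouping of terms goes back to Schwartz \cite{Schwartz}, and grouping by components of a sublevel set appears in the work of Berenstein and Taylor \cite{BT} on mean periodic functions. Comparison of nonharmonic series with the Fourier integral is also a standard device \cite{Sed}. The difficulty here is that the determinant has no usable asymptotics, while the exact time allows no loss in its lower bound. We therefore let the determinant itself choose the contours of integration (Theorem~\ref{th:cont}). The construction uses the technique of Lewis, Rossi and Weitsman \cite{LRW} for paths along which a subharmonic function grows; see also \cite{Huber,Wu}. The weight of \cite{BL,BarL} reappears, and now serves to steer these paths.

\section{The homogeneous problem}

We write $y=\Im z$, $y^+=\max(y,0)$ and $\hat f(z)=\int e^{-izt}f(t)\,dt$, and similarly for measures. Area measure is denoted by $dm_2$. We use \cite{Levin} for entire functions and \cite{Duren} for Hardy spaces.

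For $u=0$ the problem \eqref{eq:sys}, \eqref{eq:ini} generates a strongly continuous semigroup $S_t=e^{At}$ on $\cM$; see \cite{BHS,Salamon}. Let
\[
\Delta(z)=iz\,(I-\hat\mu(z))-\hat\eta(z),\qquad \Lambda=\{z:\det\Delta(z)=0\}.
\]
The spectrum of $A$ is $i\Lambda$, and the Riesz projection $P_\lambda$ corresponding to $i\lambda$ has finite rank. For a finite set $\Sigma\subset\Lambda$ put $P_\Sigma=\sum_{\lambda\in\Sigma}P_\lambda$. Let $x$ and $x_\Sigma$ be the solutions with the initial data $\vx$ and $P_\Sigma\vx$.

Extend $x$ by zero to $t<-h$. Let $w_-$ and $q_-$ be the restrictions of $x-\mu*x$ and $\eta*x$ to $t<0$. Both belong to $L^2(-h,0;\CC^n)$.

\begin{proposition}\label{p:res}
The function $X=\hat x$, defined for large negative $y$, extends meromorphically by the formula
\begin{equation}\label{eq:X}
X(z)=\Delta(z)^{-1}\bigl(\xi+iz\,\hat w_-(z)-\hat q_-(z)\bigr),
\end{equation}
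and
\begin{equation}\label{eq:res}
x_\Sigma(t)=i\sum_{\lambda\in\Sigma}\Res_{z=\lambda}e^{izt}X(z),\qquad t>-h.
\end{equation}
\end{proposition}

\begin{proof}
Let $w_+,q_+$ be the restrictions of the same two functions to $t>0$. The equation gives $iz\hat w_+-\xi=\hat q_+$. Since $\Delta X=iz(\hat w_++\hat w_-)-(\hat q_++\hat q_-)$, we get \eqref{eq:X}. The second component of $(iz-A)^{-1}\vx=\int_0^\infty e^{-izt}S_t\vx\,dt$ is
\[
e^{iz\theta}\Bigl(X(z)-\int_{-h}^\theta e^{-izs}x_0(s)\,ds\Bigr),\qquad -h<\theta<0.
\]
Now \eqref{eq:res} follows from $S_tP_\lambda=i\Res_{z=\lambda}e^{izt}(iz-A)^{-1}$.
\end{proof}

The norm of $w$ in $W^{1,2}(t,t+1)$ is controlled by that of $x$ in $L^2(t-h,t+1)$. Hence
\begin{equation}\label{eq:state}
\|S_t\vx\|\le C\|x\|_{L^2(t-h,\,t+1)},\qquad t\ge0.
\end{equation}

Multiplying the solutions by $e^{-\rho t}$ gives a system of the same form, with the characteristic matrix $\Delta(z-i\rho)$. Since $\mu(\{0\})=0$, we have $\hat\mu(z)\to0$ uniformly as $y\to-\infty$. Taking $\rho$ large, we may assume in the proof of Theorem~\ref{th:main} that
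\begin{equation}\label{eq:norm}
\|S_t\|\le Ce^{-t},\qquad |\det\Delta(z)|\asymp(1+|z|)^n\quad\text{for }y\le1.
\end{equation}
Put $\tau=(n-1)h$. We have $\|\Delta(z)\|\le C(1+|z|)e^{hy^+}$, so $\|\adj\Delta(z)\|\le C(1+|z|)^{n-1}e^{\tau y^+}$. Also, $\hat w_-$ and $\hat q_-$ belong to $H^2(\{y>-1\})$. Thus \eqref{eq:X} can be written as
\begin{equation}\label{eq:G}
X(z)=e^{-i\tau z}\,\frac{G(z)}{D(z)},\qquad D(z)=\frac{\det\Delta(z)}{(z+2i)^n},\qquad G\in H^2(\{y>-1\};\CC^n).
\end{equation}

If $\det\Delta$ has finitely many zeros, then by Hadamard's theorem and \eqref{eq:norm} it is a polynomial of degree $n$. So in all cases there is a polynomial $p$ of degree $n$ for which $F=\det\Delta/p$ is entire. After multiplying $p$ by a constant we have, for some $\sigma,m>0$,
\begin{equation}\label{eq:F}
|F(z)|\le e^{\sigma y^+}\ \text{ in }\CC,\qquad |F(z)|\ge m\ \text{ for }y\le0.
\end{equation}
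Outside a disc, $|F|\asymp|D|$ in $\overline{\CC_+}$.

\section{Convergence of the series}

\subsection{Formulation of the result}

For $\eps>0$ let
\[
O_\eps=\{z\in\CC:\ |\det\Delta(z)|<\eps(1+|z|)^n\}.
\]
We call two points of $\Lambda$ equivalent if they lie in the same component of $O_\eps$. The equivalence classes $\Lambda_j$ are the \emph{clusters}.

\begin{theorem}\label{th:main}
Consider any system \eqref{eq:sys} with $u=0$. For every sufficiently small $\eps>0$ the following statements hold.

\smallskip
{\rm(i)} The clusters are finite. The diameter and the cardinality of the cluster containing $\lambda$ do not exceed $C(1+|\Im\lambda|)^4$, where $C$ does not depend on $\lambda$.

\smallskip
{\rm(ii)} For all $\vx\in\cM$ and $t>nh$,
\[
S_t\vx=\sum_jS_tP_{\Lambda_j}\vx,
\]
and the series converges unconditionally in $\cM$.

\smallskip
{\rm(iii)} There are finite unions of clusters $\Sigma_1\subset\Sigma_2\subset\dots$, with union $\Lambda$, such that
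\[
S_tP_{\Sigma_N}\vx\to S_t\vx\qquad\text{for all }\vx\in\cM\text{ and all }t\ge nh.
\]
Moreover, $x_{\Sigma_N}\to x$ in $L^2((n-1)h,T)$ for every $T$, and almost everywhere on $((n-1)h,\infty)$. If $\mu=0$, the convergence is uniform on compact subsets of $((n-1)h,\infty)$.
\end{theorem}

The main step is the following statement about entire functions.

\begin{theorem}\label{th:cont}
Let $F$ be an entire function satisfying \eqref{eq:F}. There are constants $\eps_0,C>0$, points $a_N\to-\infty$ and $b_N\to+\infty$, and simple rectifiable arcs $\gamma_N$ from $b_N$ to $a_N$, lying in $\CC_+$ except for their endpoints, such that
\begin{equation}\label{eq:cont}
\dist(0,\gamma_N)\to\infty,\qquad |F|\ge\eps_0\ \text{on }\gamma_N,\qquad \int_{\gamma_N'}\frac{|dz|}{y\,|F(z)|}\le C.
\end{equation}
Here $\gamma_N'$ is the part of $\gamma_N$ off the lines $\Re z=a_N$ and $\Re z=b_N$.
\end{theorem}

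\subsection{Preliminary estimates}

In the first two lemmas $F$ satisfies \eqref{eq:F}.

\begin{lemma}\label{l:jensen}
For $b\in\R$ and $r\ge1$, the disc $|z-b|\le r$ contains at most $Cr$ zeros of $F$, and
\[
\int_{|z-b|<r}|F'/F|\,dm_2\le Cr^2.
\]
\end{lemma}

\begin{proof}
We have $|F(z)/F(b)|\le e^{Cr}$ for $|z-b|\le4r$. Jensen's formula gives the first claim. The Borel--Carath\'eodory inequality gives the standard expansion
\[
\frac{F'(z)}{F(z)}=\sum_{F(\lambda)=0,\ |\lambda-b|\le2r}\frac1{z-\lambda}+O(1),\qquad |z-b|<r,
\]
with zeros counted by multiplicity. Each summand contributes $O(r)$ to the integral.
\end{proof}

\begin{lemma}\label{l:size}
There are $\eps_1,C>0$ such that the component of $\{|F|<\eps_1\}$ containing a point $z_0$ lies in the disc $|z-z_0|\le C(1+\Im z_0)^4$.
\end{lemma}

\begin{proof}
Take $\eps_1<m$, so that the component lies in $\CC_+$. We may assume $\Re z_0=0$. Put $v=\log|F|$ and
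\[
r_0=1+\Im z_0,\qquad r=C_1r_0^2,\qquad R=C_1r^2,
\]
where $C_1$ is large. Suppose that the component reaches the circle $|z|=R$. Then it contains a polygonal crosscut $\Gamma$ of the half-annulus $\{r_0<|z|<R,\ y>0\}$ joining the two half-circles. This crosscut separates two domains $\Omega_+$ and $\Omega_-$, adjacent to the positive and the negative half-axis.

Let $\theta_\pm(t)$ be the angular measure of $\Omega_\pm\cap\{|z|=t\}$. Then $1/\theta_++1/\theta_-\ge4/\pi$. So for one of the signs, say $+$,
\[
\pi\int_{4r}^{R/2}\frac{dt}{t\,\theta_+(t)}\ge2\log\frac R{8r}.
\]
By Tsuji's inequality \cite[Ch.~III]{Tsuji}, the harmonic measure of the outer arc in $\Omega_+$ at $z$ is at most $C\exp\bigl(-\pi\int_{2|z|}^{R/2}dt/(t\theta_+(t))\bigr)$. That of the inner arc is at most $Cr_0/|z|$, by comparison with $\CC_+\setminus\{|z|\le r_0\}$. On the rest of $\partial\Omega_+$ we have $v\le0$. Hence, if $C_1$ is large enough,
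\[
v(z)\le C\sigma\,(r^2/R+r_0^2/r)\le1,\qquad z\in\Omega_+,\quad r/2\le|z|\le2r.
\]

Let $Q=\{r/2<|z|<2r,\ -\pi/2<\arg z<\pi\}$, and let $\omega$ be the harmonic measure in $Q$ of its side on the negative half-axis. The open set $V=Q\cap(\Omega_+\cup\{y\le0\})$ has no boundary points on that side. We have $v\le1$ in $V$, and $v\le\log\eps_1$ on $\partial V\cap Q\subset\Gamma$. The maximum principle gives $v\le1+\omega\log\eps_1$ in $V$. In particular
\[
\log m\le1+\omega(r)\log\eps_1.
\]
Since $\omega(r)$ is a positive absolute constant, this is false for small $\eps_1$.
\end{proof}

The next two lemmas are variants of the construction in \cite{LRW,Wu}. We include the proofs.

\begin{lemma}\label{l:path}
There is an absolute constant $K\ge1$ with the following property. Let $\Omega\ne\CC$ be simply connected, let $f$ be analytic in $\Omega$ with $|f|<1$, and let $f(z_0)\ne0$. Then there is a path in $\Omega$ from $z_0$ to a point of $\partial\Omega$, of length at most $K\dist(z_0,\partial\Omega)$, on which $|f|\ge|f(z_0)|^K$.
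\end{lemma}

\begin{proof}
Let $\varphi$ map the unit disc conformally onto $\Omega$ with $\varphi(0)=z_0$, and put $\varphi_0=(\varphi-z_0)/\varphi'(0)$. We look for the path among the images of the radii.

By Prawitz's theorem \cite{Pom}, the $H^{1/4}$ norm of $\varphi_0$ is bounded by an absolute constant. By the maximal theorem, $\sup_r|\varphi_0(re^{i\theta})|\le K_1$ outside a set of $\theta$ of measure $1$. The integral of $|\varphi_0'|^2$ over the union of the remaining radii is at most $\pi K_1^2$, because $\varphi_0$ is univalent. Use the Chebyshev and Cauchy inequalities for $r\ge1/2$, and the distortion theorem for $r\le1/2$. We get $\int_0^1|\varphi_0'(re^{i\theta})|\,dr\le K_2$ outside a set of measure $2$. Here $K_1,K_2$ are absolute, and $|\varphi'(0)|\le4\dist(z_0,\partial\Omega)$ by Koebe's theorem.

Hall's lemma (see \cite{MS}) says that the radial projection of a compact subset of the punctured disc has measure at most $K_3$ times the harmonic measure of this subset at $0$, with $K_3$ absolute. The function $-\log|f\circ\varphi|$ is positive and superharmonic. So for $K>1$ each compact subset of $\{|f\circ\varphi|\le|f(z_0)|^K\}$ has harmonic measure at most $1/K$. The radii meeting this set therefore have measure at most $K_3/K$. If $K>\max(1,4K_2,K_3)$, some radius satisfies both requirements.
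\end{proof}

\begin{lemma}\label{l:climb}
Let $f$ be analytic in $\CC_+$ with $|f(z)|\le e^{y}$. Let $|f(z_0)|\ge L_0:=2(K+1)^{5K}$, and put $y_0=\Im z_0$. Then there is a path $z(s)$, $0\le s<\infty$, in $\CC_+$, parametrized by arc length and starting at $z_0$, such that
\[
|f(z(s))|\ge2\,(1+s/y_0)^5.
\]
\end{lemma}

\begin{proof}
Put $q=(K+1)^5$. Suppose that $z_k$ has been found with $|f(z_k)|=q^k|f(z_0)|$ and $\Im z_k\le(K+1)^ky_0$. Let $\Omega$ be the component of $\{z\in\CC_+:|f(z)|<q|f(z_k)|\}$ containing $z_k$. It is simply connected by the maximum principle, and $\dist(z_k,\partial\Omega)\le\Im z_k$.

Apply Lemma~\ref{l:path} to $f/(q|f(z_k)|)$. We obtain a path of length at most $K(K+1)^ky_0$ on which
\[
|f|\ge q^{k+1-K}|f(z_0)|\ge2q^{k+1}.
\]
Its endpoint $z_{k+1}$ is not real, since $|f|\le e^y$. Hence $|f(z_{k+1})|=q|f(z_k)|$, and the induction continues.

Join these paths. Between $z_k$ and $z_{k+1}$ the total arc length satisfies $1+s/y_0\le(K+1)^{k+1}$, which gives the estimate. The whole path has infinite length because $f$ is unbounded on it.
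\end{proof}

\subsection{Proof of Theorem \ref{th:cont}}

If $F$ is constant, take three sides of the rectangle $[-N,N]\times[0,N]$. Let $F$ be nonconstant. The statement is invariant under dilations, so we assume $\sigma=1$.

\medskip
{\bf a.} \underline{The local scale.} Put $L=e^2L_0$ and $c=m/(4L)$. For real $b$ let
\[
Y(b)=\dist(b,\{|F|\ge L\}).
\]
Then $e<\log L\le Y(b)<\infty$. By the Schwarz lemma, $|F(z)-F(b)|\le2L|z-b|/Y(b)$ for $|z-b|<Y(b)$. Therefore
\begin{equation}\label{eq:low}
m/2\le|F(z)|\le3/2\qquad\text{if }0\le y\le cY(\Re z).
\end{equation}

\medskip
{\bf b.} \underline{Choice of the starting points.} Put $R(b)=2KY(b)\log Y(b)$. We claim that there are sequences $b\to+\infty$ and $b\to-\infty$ along which
\begin{equation}\label{eq:choice}
R(b)=o(|b|),\qquad Y(b')\ge Y(b)/2\quad\text{whenever }|b'-b|\le R(b).
\end{equation}

The function $F$ is bounded on $\R$ and has positive type in $\CC_+$, since otherwise it would be constant. By the Cartwright--Levinson theorem \cite[Lecture 17]{Levin}, its zeros satisfy $\sum\Im\lambda/|\lambda|^2<\infty$ and have positive linear density in each of the angles $|\arg(\pm z)|<\pi/4$. The sum of $1/(|\lambda|\log(2+|\lambda|))$ over either angle diverges. So each angle contains a sequence of zeros with $\Im\lambda\cdot\log|\lambda|=o(|\lambda|)$. By \eqref{eq:low}, $Y(\Re\lambda)\le\Im\lambda/c$. Thus the points $b=\Re\lambda$ satisfy the first condition in \eqref{eq:choice}.

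If the second condition fails at $b$, move to a point $b'$ that violates it, and repeat. Each move divides $Y$ and $R$ by at least two. Since $Y>e$, the process stops, and the total displacement is at most $2R(b)=o(|b|)$. This proves the claim.

Fix one of the resulting points $b$, and write $Y=Y(b)$, $R=R(b)$.

\medskip
{\bf c.} \underline{The first part of the path.} The component of $\{|F|<L\}$ containing $b$ is simply connected, and the distance from $b$ to its boundary is $Y$. Lemma~\ref{l:path} gives a path of length at most $KY$ from $b$ to a point $z_0$ with $|F(z_0)|=L$. On this path $|F|\ge L(m/L)^K$. By \eqref{eq:choice},
\[
Y/2\le Y(\Re z_0)\le y_0:=\Im z_0\le KY.
\]

Let $\zeta$ be the last point of the path with $\Im\zeta=cY/2$. Replace the part before $\zeta$ by the vertical segment $[\Re\zeta,\zeta]$, and call the part after $\zeta$ by $\beta$. By \eqref{eq:low} and \eqref{eq:choice}, $|F|\ge m/2$ on the segment. With $\eps_0=\min(m/2,\,L(m/L)^K)$ we get
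\begin{equation}\label{eq:beta}
\int_\beta\frac{|dz|}{y|F|}\le\frac{2K}{c\,\eps_0}.
\end{equation}

\medskip
{\bf d.} \underline{Continuation to infinity.} Let $\omega$ be the harmonic measure of $\R\setminus[b-R,b+R]$ in $\CC_+$. Let $W$ be analytic in $\CC_+$ with $|W|=Y^{-2\omega}$. This is a weight of the kind used in \cite{BL,BarL}. We have $|W|\le1$ everywhere. For $|z-b|\ge R$ we have $\omega\ge1/2$, so $|W|\le1/Y$. Since $|z_0-b|\le KY\le R/2$, the Poisson formula gives
\[
\omega(z_0)\le\frac{4y_0}{\pi R}\le\frac2{\pi\log Y},\qquad\text{and so}\quad |W(z_0)|\ge e^{-2}.
\]
Thus Lemma~\ref{l:climb} applies to $FW$. It gives a path $\alpha$ from $z_0$ to infinity on which
\begin{equation}\label{eq:grow}
|F(z(s))|\ge2\,|W(z(s))|^{-1}(1+s/y_0)^5.
\end{equation}

In particular $|F|\ge2$ on $\alpha$, so $y>cY(\Re z)$ there, by \eqref{eq:low}. If $|z-b|\le R$, then $y\ge cY/2$ by \eqref{eq:choice}. If $|z-b|>R$, then $y\ge c$ and $|W|^{-1}\ge Y$. In both cases $y|F|\ge cY(1+s/y_0)^5$. Hence
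\begin{equation}\label{eq:alpha}
\int_\alpha\frac{|dz|}{y|F|}\le\frac{y_0}{4cY}\le\frac K{4c}.
\end{equation}

Let $\Pi_b$ be the path made of the vertical segment, $\beta$ and $\alpha$. The first two pieces lie within distance $O(Y)=o(|b|)$ of $b$. At a point of $\alpha$ with $|z|\le|b|/2$ we have $s\ge|b|/2-KY$, and \eqref{eq:grow} gives $e^{|z|}\ge(|b|/2KY)^5$. Consequently $\dist(0,\Pi_b)\to\infty$ as $|b|\to\infty$.

\medskip
{\bf e.} \underline{Closing the contour.} Consider in $\overline{\CC_+}$ the subharmonic function
\[
v(z)=\log|F(z)|-4\log|z+i|\le y.
\]
By \eqref{eq:grow}, $v\to+\infty$ along each path $\Pi_b$.

We first show that $\{v>\kappa\}$ is connected for every $\kappa>0$. Let $g$ be continuous and subharmonic in $\CC_+$ with $0\le g\le y$. The Poisson formula for a half-disc shows that
\[
\sup_{\CC_+}\frac gy=\lim_{r\to\infty}\frac2{\pi r}\int_0^\pi g(re^{i\theta})\sin\theta\,d\theta.
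\]
Suppose $\{v>\kappa\}$ had two components. Let $g_1$ and $g_2$ equal $v-\kappa$ on the respective component and zero elsewhere. The formula applies to $g_1$, $g_2$ and $g_1+g_2$. On $g_1+g_2$, its right side is the sum of its two positive values on $g_1$ and $g_2$, while its left side is their maximum. This is impossible.

Next, by the coarea formula and Lemma~\ref{l:jensen},
\[
\int_0^\infty\Bigl(\int_{v=\kappa}\frac{|dz|}{|F|}\Bigr)d\kappa=\int_{v>0}\frac{|\nabla v|}{|F|}\,dm_2\le\int_{\CC_+}\frac{|F'/F|+4}{|z+i|^4}\,dm_2<\infty.
\]
So there are arbitrarily large regular values $\kappa>1$ of $v$ for which the inner integral is at most $1$. On such a level set $y\ge\kappa$ and $|F|\ge1$.

Take two of our paths, one starting far to the right and the other far to the left. Stop them at the first points $p_+$, $p_-$ where $v=\kappa$. Let $\ell$ be the component of $\{v=\kappa\}$ through $p_+$. It is a smooth closed curve or a smooth curve going to infinity at both ends, so it divides the plane into two domains. One of them contains the connected set $\{v>\kappa\}$. The real axis together with the two stopped paths, without $p_\pm$, is a connected set on which $v<\kappa$. It approaches $p_+$ from the opposite side of $\ell$, and so lies in the other domain. The point $p_-$ belongs to the closures of both sets. Hence $p_-\in\ell$.

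Join $p_+$ to $p_-$ along $\ell$. The resulting rectifiable path contains a simple arc with the same endpoints. Let the two starting points and $\kappa$ tend to infinity. By \eqref{eq:beta}, \eqref{eq:alpha} and the choice of $\kappa$, these arcs satisfy \eqref{eq:cont}. \qed

\subsection{Proof of Theorem \ref{th:main}}

We use the normalization \eqref{eq:norm} and the functions $D,G,F$ of Section~2. The normalization translates $O_\eps$, and so changes the factor $(1+|z|)^n$ in its definition to a comparable one. This does not affect the argument.

\medskip
{\bf a.} \underline{The clusters.} Fix a disc containing the zeros of $p$, with no points of $\Lambda$ on its boundary. For small $\eps$ the set $O_\eps$ misses this boundary and the half-plane $y\le1$. Its part outside the disc is contained in $\{|F|<\min(\eps_0,\eps_1)\}$. Statement (i) now follows from Lemmas~\ref{l:size} and \ref{l:jensen}.

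Take the arcs from Theorem~\ref{th:cont}, and put $\Gamma_N=[a_N,b_N]\cup\gamma_N$. For large $N$ this Jordan curve misses $O_\eps$. So the set $\Sigma_N$ of points of $\Lambda$ inside it is a finite union of clusters. Each point of $\Lambda$ belongs to $\Sigma_N$ for all large $N$. Passing to a subsequence, we make these sets increase.

By \eqref{eq:res} and \eqref{eq:G},
\begin{equation}\label{eq:split}
x_{\Sigma_N}(t)=\frac1{2\pi}\int_{a_N}^{b_N}e^{izt}\hat x(z)\,dz+r_N(t),\qquad r_N(t)=\frac1{2\pi}\int_{\gamma_N}e^{iz(t-\tau)}\frac{G(z)}{D(z)}\,dz.
\end{equation}
Since $x\in L^2(\R)$, the first term tends to $x$ in $L^2(\R)$.

\medskip
{\bf b.} \underline{Estimate of $r_N$ in $L^2(\tau,\infty)$.} Let $g\in H^1(\CC_+)$. Then $|g(z)|\le C\|g\|_1/y$. By the Fej\'er--Riesz inequality, the integral of $|g|$ over any vertical half-line is at most $C\|g\|_1$. Since $|D|\asymp|F|$ on $\gamma_N$, \eqref{eq:cont} gives
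\begin{equation}\label{eq:H1}
\int_{\gamma_N}\Bigl|\frac gD\Bigr|\,|dz|\le C\|g\|_1
\end{equation}
uniformly in $N$. For fixed $g$ the left side tends to zero. Indeed, this is clear for $g=g_1/(z+i)$ with $g_1\in H^1$, and such functions are dense in $H^1$.

Let $\psi\in L^2(\tau,\infty;\CC^n)$ have compact support. Put $\Psi(z)=\int\psi(t)e^{iz(t-\tau)}dt$, which belongs to $H^2(\CC_+;\CC^n)$. By the Cauchy inequality, and \eqref{eq:H1} applied to the squares of the components,
\[
\Bigl|\int r_N\cdot\psi\,dt\Bigr|\le\int_{\gamma_N}\frac{|\Psi||G|}{|D|}\,|dz|\le C\|\psi\|_2\Bigl(\int_{\gamma_N}\frac{|G|^2}{|D|}\,|dz|\Bigr)^{1/2}.
\]
The last factor tends to zero. So $x_{\Sigma_N}\to x$ in $L^2(\tau,\infty)$. Since $\tau+h=nh$, inequality \eqref{eq:state} gives $S_tP_{\Sigma_N}\vx\to S_t\vx$ for $t\ge nh$.

\medskip
{\bf c.} \underline{Pointwise estimate of $r_N$.} Let $\delta>0$. Since $e^{-\delta y}\le1/(\delta y)$, \eqref{eq:cont} shows that the integrals $\int_{\gamma_N}e^{-\delta y}|D|^{-1}|dz|$ are bounded. Also $G(z)\to0$ as $z\to\infty$ in $\overline{\CC_+}$, because $G\in H^2(\{y>-1\})$. Hence $r_N\to0$ uniformly on $[\tau+\delta,\infty)$.

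Convergence almost everywhere now follows from \eqref{eq:split} and Carleson's theorem for Fourier integrals. If $\mu=0$, then $x$ is the sum of a function in $W^{1,2}(\R)$ and an $L^2$ function supported on $[-h,0]$. The Fourier integral of the first converges absolutely. The partial integrals of the second tend to zero uniformly on compact subsets of $(0,\infty)$, by the Riemann--Lebesgue lemma. This completes (iii).

\medskip
{\bf d.} \underline{Unconditional convergence.} Let $O^j$ be the component of $O_\eps$ containing $\Lambda_j$. Choose $\eps'>0$ with $\{z\in\CC_+:|D|\le\eps'\}\subset O_\eps$. Let $\chi$ be a smooth function of $|D|$, equal to $1$ for $|D|\le\eps'/2$ and to $0$ for $|D|\ge\eps'$. Its restriction to $O^j$ has compact support, and $|\bar\partial\chi/D|\le C|D'/D|$. For $g$ analytic in $\CC_+$, Green's formula gives
\begin{equation}\label{eq:green}
\Bigl|\sum_{\lambda\in\Lambda_j}\Res_\lambda\frac gD\Bigr|=\frac1\pi\Bigl|\int_{O^j}\frac gD\,\bar\partial\chi\,dm_2\Bigr|\le C\int_{O^j}|g|\,\Bigl|\frac{D'}D\Bigr|\,dm_2.
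\end{equation}

Fix $\delta>0$ and consider the measure $d\nu=e^{-\delta y}|D'/D|\,dm_2$ on $\{y>1\}$. The integral estimate of Lemma~\ref{l:jensen} holds for $D$ too, since $D/F$ is rational. So the $\nu$-measure of any vertical strip of width one is at most $C\sum_{k\ge1}k^2e^{-\delta k}$. Therefore $\nu$ is a Carleson measure for $\CC_+$.

Let $\psi\in L^2(\tau+\delta,\infty;\CC^n)$ have compact support, and now put $\Psi(z)=\int\psi(t)e^{iz(t-\tau-\delta)}dt$. Apply \eqref{eq:res} and \eqref{eq:green} with $g=e^{i\delta z}\Psi\cdot G$. The Carleson embedding theorem gives, for every finite set $\mathcal J$ of indices,
\[
\Bigl|\int\psi\cdot\sum_{j\in\mathcal J}x_{\Lambda_j}\,dt\Bigr|\le C\sum_{j\in\mathcal J}\int_{O^j}|\Psi||G|\,d\nu\le C\|\psi\|_2\Bigl(\sum_{j\in\mathcal J}\int_{O^j}|G|^2d\nu\Bigr)^{1/2}.
\]
Since $\int|G|^2d\nu<\infty$, the series $\sum_jx_{\Lambda_j}$ converges unconditionally in $L^2(\tau+\delta,\infty)$. By step {\bf b} its sum is $x$. Now \eqref{eq:state} with $\delta=t-nh$ gives (ii). \qed

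\section{Expansion of the optimal control}\label{s:control}

The state of \eqref{eq:sys} at the moment $T$ is $S_T\vx+\Phi_Tu$, where
\[
\Phi_Tu=\int_0^TS_{T-t}\,(Bu(t),0)\,dt,\qquad u\in L^2(0,T).
\]
The system is null controllable in time $T$ if $\Ran S_T\subset\Ran\Phi_T$. In this case the null control of least norm is
\[
U_T\vx=-\Phi_T^{-1}S_T\vx,
\]
where $\Phi_T^{-1}$ is the inverse of the restriction of $\Phi_T$ to $(\ker\Phi_T)^\perp$. Each term $U_TP_{\Lambda_j}\vx$ below is a finite combination of the optimal controls for root vectors.

\begin{theorem}\label{th:control}
Let $T\ge T_0+nh$ and $\Ran S_{T_0}\subset\Ran\Phi_T$. The inclusion holds, in particular, if the system is null controllable in time $T_0$. Then $U_TP_{\Sigma_N}\vx\to U_T\vx$ in $L^2(0,T)$ for every $\vx\in\cM$. If $T>T_0+nh$, then
\[
U_T\vx=\sum_jU_TP_{\Lambda_j}\vx,
\]
and the series converges unconditionally in $L^2(0,T)$.
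\end{theorem}

\begin{proof}
The second sentence follows from $\Ran\Phi_{T_0}\subset\Ran\Phi_T$. The operator $V=\Phi_T^{-1}S_{T_0}$ is closed and everywhere defined, so it is bounded. Since $U_T=-VS_{T-T_0}$, it remains to apply Theorem~\ref{th:main}.
\end{proof}

We shall need the function $f(z)=1-e^{-iz}/(iz)$. Its zeros are simple and can be numbered so that
\begin{equation}\label{eq:zeros}
\lambda_k=2\pi k-\frac\pi2\operatorname{sign}k+i\log|2\pi k|+o(1),\qquad k\to\pm\infty.
\end{equation}
From $e^{-i\lambda_k}=i\lambda_k$ we get
\begin{equation}\label{eq:shift}
e^{\Im\lambda_k}=|\lambda_k|,\qquad f(\lambda_k+\zeta)=1-\frac{\lambda_k}{\lambda_k+\zeta}\,e^{-i\zeta}.
\end{equation}

\begin{corollary}\label{c:BL}
For the equation \eqref{eq:BL} and $T>2$, the series $\sum_{\lambda\in\Lambda}U_TP_\lambda\vx$ converges unconditionally to $U_T\vx$ for every $\vx\in\cM$. For $T=2$ its partial sums over $\Sigma_N$ converge to $U_T\vx$.
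\end{corollary}

\begin{proof}
Every state in $\Ran S_1$ has the form $(g(0),g)$ with $g\in W^{1,2}(-1,0)$. Such a state lies in $\Ran\Phi_T$ for $T>1$. Indeed, take $x\in W^{1,2}(-1,T)$ vanishing on $[-1,0]$ with $x(T+\cdot)=g$, and define $u$ by the equation. So Theorem~\ref{th:control} applies with $T_0=1$.

It remains to check that all but finitely many clusters are single points. By the Riemann--Lebesgue lemma, $\Delta(z)=iz-e^{-iz}(1+o(1))$ as $z\to\infty$ in any half-plane $y\ge-C$. So $|f|<2\eps$ at all distant points of $O_\eps$. By \eqref{eq:zeros} and \eqref{eq:shift}, these points lie in disjoint discs of radius $O(\eps)$ about the $\lambda_k$. By Rouch\'e's theorem each distant disc contains exactly one zero of $\Delta$.
\end{proof}

\section{A model case}\label{s:model}

{\bf a.} Let $h=1$, and let $J$ be the $n\times n$ Jordan block with $Je_1=0$ and $Je_{k+1}=e_k$. Consider the system
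\begin{equation}\label{eq:model}
\frac d{dt}\,[x(t)-Jx(t-1)]=x(t-1).
\end{equation}
For $n=1$ it is the homogeneous equation \eqref{eq:BL} with $\phi=0$. Here $\Delta(z)=iz\,(f(z)I-e^{-iz}J)$ and $\Lambda=\{\lambda_k\}$.

\begin{theorem}\label{th:sharp}
The root vectors of \eqref{eq:model} are complete in $\cM$. Let $0\le t<n$, and let $\Sigma_N$ be any increasing sequence of finite sets with union $\Lambda$. Then $\|S_tP_{\Sigma_N}\|\to\infty$. Hence the sequence $S_tP_{\Sigma_N}\vx$ diverges for a residual set of $\vx$.
\end{theorem}

The proof occupies steps {\bf b} and {\bf c}.

\medskip
{\bf b.} \underline{Completeness.} Let $g$ be smooth on $[0,1]$ and constant near $1$. Put
\[
x_0(t-1)=\sum_{k=0}^{n-1}(-J)^kg^{(k+1)}(t),\qquad \xi=g(0)-Jx_0(-1).
\]
Then $x_0(t-1)+Jx_0'(t-1)=g'(t)$. So the solution equals $g$ on $(0,1)$, and $S_1\vx=(g(1),g(1+\cdot))$. Such states are dense in $\cM$. Therefore $S_1$, and with it $S_n$, has dense range. By Theorem~\ref{th:main}, this range lies in the closed span of the root vectors.

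\medskip
{\bf c.} \underline{Divergence.} By the semigroup property it suffices to take $t=n-\delta$ with $0<\delta<1$. We show that even the second component of $S_tP_{\Sigma_N}$ has norm tending to infinity. Suppose that it is bounded along a subsequence.

Take $\xi=0$ and $x_0=\psi e_n$. Then $w_-=\psi e_n$ and $q_-=0$. By \eqref{eq:X}, the first coordinate of $X$ is $e^{-i(n-1)z}\hat\psi(z)/f(z)^n$. We pair the first coordinate of $x_{\Sigma_N}$ with a function $\rho\in L^2(t-1,t)$. By \eqref{eq:res},
\begin{equation}\label{eq:test}
\Bigl|\sum_{\lambda\in\Sigma_N}\Res_\lambda\frac{\hat\psi(z)\int\rho(s)e^{iz(s-n+1)}ds}{f(z)^n}\Bigr|\le C\|\rho\|_2\|\psi\|_2.
\end{equation}

Let $k_N$ be the largest index with $\lambda_{k_N}\in\Sigma_N$, and put $z_N=\lambda_{k_N}$. Then $k_N\to+\infty$. Fix $\chi_1\in C_c^\infty(-\delta,-\delta/2)$ and $\chi_2\in C_c^\infty(0,\delta/4)$, and define $\rho,\psi$ by
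\[
\rho(r+n-1)=\chi_1(r)e^{-iz_Nr},\qquad \psi(-r)=\chi_2(r)e^{-iz_Nr}.
\]
The right side of \eqref{eq:test} is $O(e^{-\delta\Im z_N/4})$ and tends to zero. The numerator on the left equals $\Theta(z-z_N)$, where
\[
\Theta(\zeta)=\int(\chi_1*\chi_2)(r)\,e^{i\zeta r}dr,\qquad |\Theta(\zeta)|\le C(1+|\zeta|)^{-3}e^{|\Im\zeta|}.
\]

By \eqref{eq:shift}, $e^{|\Im(\lambda_k-z_N)|}\le C(1+|\lambda_k-z_N|)$, and $|f|$ is bounded below on circles of a fixed small radius about the $\lambda_k$. So the residue at $\lambda_{k_N-j}$ is $O((1+j)^{-2})$, uniformly in $N$. For fixed $j$ we have $\lambda_{k_N-j}-z_N\to-2\pi j$, and $f(z_N+\zeta)\to1-e^{-i\zeta}$ locally uniformly.

Pass to a subsequence along which, for every $j\ge0$, the indicator of $\lambda_{k_N-j}\in\Sigma_N$ has a limit $c_j\in\{0,1\}$. Then $c_0=1$. Dominated convergence in \eqref{eq:test} gives
\[
\sum_{j\ge0}c_j\int(\chi_1*\chi_2)(r)\,Q(r)\,e^{-2\pi ijr}dr=0,\qquad Q(r)=\Res_{\zeta=0}\frac{e^{i\zeta r}}{(1-e^{-i\zeta})^n}.
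\]
Here $Q$ is a nonzero polynomial. Let $\chi_2$ tend to the unit mass at $0$. We see that the periodic distribution $\sum_{j\ge0}c_je^{-2\pi ijr}$ vanishes on each subinterval of $(-\delta,-\delta/2)$ free of zeros of $Q$. Its spectrum is one-sided. After mollification, the boundary uniqueness theorem for $H^2$ shows that it vanishes identically. This contradicts $c_0=1$.

The last assertion of the theorem follows from the Banach--Steinhaus theorem. \qed

\medskip
{\bf d.} \underline{The optimal control for $T<2$.} The bound on $T$ in Corollary~\ref{c:BL} is sharp as well.

\begin{corollary}
Consider \eqref{eq:BL} with $\phi=0$, and let $1<T<2$. For any increasing sequence of finite sets $\Sigma_N$ with union $\Lambda$, the sequence $U_TP_{\Sigma_N}\vx$ diverges in $L^2(0,T)$ for a residual set of $\vx$.
\end{corollary}

\begin{proof}
Otherwise the operators $U_TP_{\Sigma_N}$ are uniformly bounded. On $(T-1,T)$ the function $-x_{\Sigma_N}$ coincides with the solution that has zero initial data and the control $U_TP_{\Sigma_N}\vx$. The $W^{1,2}(0,T)$ norm of that solution is at most $C\|\vx\|$. Since $\dot x_{\Sigma_N}(t)=x_{\Sigma_N}(t-1)$, we get
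\[
\|x_{\Sigma_N}\|_{L^2(T-2,\,T-1)}\le C\|\vx\|.
\]
This contradicts step {\bf c} with $n=1$ and $t=T-1$.
\end{proof}

{\bf e.} \underline{The brackets cannot be removed.} Let $\alpha\in(0,1)$ be irrational, and consider the system
\[
\frac d{dt}\,[x_1(t)-x_1(t-1)-x_2(t-1)]=0,\qquad \frac d{dt}\,[x_2(t)-x_2(t-\alpha)]=0.
\]
For nonzero integers $k,l$ the points $\lambda=2\pi k$ and $\lambda'=2\pi l/\alpha$ are distinct simple zeros of $\det\Delta$. The corresponding eigenvectors are
\[
\ve_\lambda=\bigl(0,\,(1,0)\,e^{i\lambda\theta}\bigr),\qquad \ve_{\lambda'}=\bigl(0,\,(1,e^{i\lambda'}-1)\,e^{i\lambda'\theta}\bigr).
\]
We can make $\lambda-\lambda'$, and hence $\|\ve_\lambda-\ve_{\lambda'}\|$, arbitrarily small. On the other hand, $\|S_tP_\lambda(\ve_\lambda-\ve_{\lambda'})\|=1$. So $\sup_\lambda\|S_tP_\lambda\|=\infty$ for every $t\ge0$. Thus for each $t$ there is $\vx$ for which the terms of the ungrouped series are unbounded.

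\begin{thebibliography}{99}
\bibitem{BM} H.~T. Banks, A. Manitius, \emph{Projection series for retarded functional differential equations with applications to optimal control problems}, J. Differential Equations 18 (1975), 296--332.
\bibitem{BarL} P. Barkhayev, Yu. Lyubarskii, \emph{Summation method in optimal control problem with delay}, arXiv preprint, December 2021.
\bibitem{BC} R. Bellman, K.~L. Cooke, \emph{Differential-Difference Equations}, Academic Press, 1963.
\bibitem{BL} Yu. Belov, Yu. Lyubarskii, \emph{On summation of nonharmonic Fourier series}, Constr. Approx. 43 (2016), 291--309.
\bibitem{BT} C.~A. Berenstein, B.~A. Taylor, \emph{A new look at interpolation theory for entire functions of one variable}, Adv. Math. 33 (1979), 109--143.
\bibitem{BHS} J.~A. Burns, T.~L. Herdman, H.~W. Stech, \emph{Linear functional differential equations as semigroups on product spaces}, SIAM J. Math. Anal. 14 (1983), 98--116.
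\bibitem{Duren} P.~L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{HVL} J.~K. Hale, S.~M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.
\bibitem{Henry} D. Henry, \emph{Small solutions of linear autonomous functional differential equations}, J. Differential Equations 8 (1970), 494--501.
\bibitem{Huber} A. Huber, \emph{On subharmonic functions and differential geometry in the large}, Comment. Math. Helv. 32 (1957), 13--72.
\bibitem{Levin} B.~Ya. Levin, \emph{Lectures on Entire Functions}, Amer. Math. Soc., 1996.
\bibitem{LRW} J. Lewis, J. Rossi, A. Weitsman, \emph{On the growth of subharmonic functions along paths}, Ark. Mat. 22 (1984), 109--119.
\bibitem{MS} D.~E. Marshall, C. Sundberg, \emph{Harmonic measure and radial projection}, Trans. Amer. Math. Soc. 316 (1989), 81--95.
\bibitem{Pom} Ch. Pommerenke, \emph{Univalent Functions}, Vandenhoeck \& Ruprecht, 1975.
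\bibitem{RSR} R. Rabah, G.~M. Sklyar, A.~V. Rezounenko, \emph{Stability analysis of neutral type systems in Hilbert space}, J. Differential Equations 214 (2005), 391--428.
\bibitem{Salamon} D. Salamon, \emph{Control and Observation of Neutral Systems}, Pitman, 1984.
\bibitem{Schwartz} L. Schwartz, \emph{Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques}, Ann. of Math. 48 (1947), 857--929.
\bibitem{Sed} A.~M. Sedletskii, \emph{Biorthogonal expansions of functions in series of exponents on intervals of the real axis}, Russian Math. Surveys 37:5 (1982), 57--108.
\bibitem{Tsuji} M. Tsuji, \emph{Potential Theory in Modern Function Theory}, Maruzen, 1959.
\bibitem{VL86} S.~M. Verduyn Lunel, \emph{A sharp version of Henry's theorem on small solutions}, J. Differential Equations 62 (1986), 266--274.
\bibitem{VL89} S.~M. Verduyn Lunel, \emph{Exponential Type Calculus for Linear Delay Equations}, CWI Tract 57, Amsterdam, 1989.
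\bibitem{VL95} S.~M. Verduyn Lunel, \emph{Series expansions for functional differential equations}, Integral Equations Operator Theory 22 (1995), 93--123.
\bibitem{VLY} S.~M. Verduyn Lunel, D.~V. Yakubovich, \emph{A functional model approach to linear neutral functional differential equations}, Integral Equations Operator Theory 27 (1997), 347--378.
\bibitem{Wu} J.-M. Wu, \emph{Length of paths for subharmonic functions}, J. London Math. Soc. (2) 32 (1985), 497--505.
\end{thebibliography}

\end{document}
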